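\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Oa}{\mathcal{O}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\Ja}{\mathcal{J}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\Cc}{\mathsf{C}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\Large\textbf{The Small-Noise Limit of the Ensemble Kalman-Bucy Log-Normalization Constant in Nonlinear Models, with Application to Online Parameter Estimation}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
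\end{center}

\begin{abstract}
We determine what the log-normalization constant of the deterministic ensemble Kalman-Bucy filter estimates when the signal has a smooth nonlinear drift and the observation noise $\eps$ tends to zero. The dimension and the ensemble size $N\geq2$ are arbitrary but fixed, the initial state is known, and the observed coordinates carry non-degenerate additive noise. The limit is a weighted Girsanov functional, plus independent noise, plus a term linear in the Jacobian of the drift. In it, the unobserved coordinates are replaced by a simulation with independent noise. We then consider parameters that enter the drift of the observed coordinates affinely, letting $\eps\to0$ and then the horizon grow. If all the signal noise is observed and the signal is ergodic, the Jacobian term produces an explicit bias, and subtracting it gives a consistent, asymptotically normal estimator. For isotropic noise its variance is at most a universal constant times the inverse Fisher information, in every dimension and even for $N=2$. If some of the noise is unobserved, the estimator can converge to zero whatever the true parameter, for every $N$. For fully observed ergodic signals and bounded model drifts, we also show that an online algorithm settles within $\Oa(\sqrt\eps)$ of an explicit point as time grows.
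\end{abstract}

\section{Introduction}

Fitting a partially observed diffusion to data requires its likelihood, which is the normalizing constant of the filter. In large models this constant is out of reach, and it is common to substitute an estimate built from an ensemble Kalman filter. The substitute is then maximized, or used inside Markov chain Monte Carlo \cite{CSW,DEGP,KSW,Pul}.

Crisan, Del Moral, Jasra and Ruzayqat \cite{CDJR} introduced such an estimate for the ensemble Kalman-Bucy filter (EnKBF). For a class of linear-Gaussian models they bounded its error on the log-scale by a multiple of $\sqrt{t/N}+t/N$, where $t$ is the horizon and $N$ the ensemble size. They also used it for online parameter estimation, with good numerical results for the Lorenz 63 and Lorenz 96 models. Their theory covers neither the online algorithm nor these models, for which the EnKBF need not approximate the optimal filter. This article asks what the method estimates when the drift is nonlinear.

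Other available results do not settle the question. The convergence of the discrete-time ensemble log-likelihood and of its gradient is proved in \cite{CSW} for linear dynamics, and the recent time-uniform theory of \cite{DNR} is also linear. For nonlinear signals there are accuracy theorems for the state estimate under small observation noise \cite{dWRS,KLS,SW}. These are too coarse for the likelihood. At noise level $\eps$, the error of the ensemble mean contributes a term of order $t/\eps$ to the log-normalization constant, while the information about the drift is of order $t$.

We work in the same small-noise regime, with the deterministic EnKBF of \cite{CDJR,SO}, which simulates the signal noise and leaves the observations unperturbed. The drift is $C^3$, the initial state is known, and the $r$ observed coordinates carry non-degenerate additive noise. Any $N\geq2$ is allowed, including $N\ll r$. Our results are the following.
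\begin{enumerate}
\item The limit in law of the log-normalization constant as $\eps\to0$, up to a term that does not depend on the drift used by the filter (Theorem \ref{th:limit}). When that drift and its derivatives are bounded, the underlying expansion has $\LL_p$-error $\Oa(\sqrt\eps(1+t))$ for all $t$, under a moment condition on the signal (Theorem \ref{th:exp}).
\item A formula for the asymptotic bias of the maximizer (Theorem \ref{th:mle}). Here all the signal noise is observed, the signal is ergodic, the parameter enters the observed drift affinely, and $\eps\to0$ before $t\to\infty$. For isotropic noise the bias comes from the divergence of the drift, which enters with coefficient $3(r+1)/(8N)+\Oa(N^{-3/2})$.
\item In the same setting, a correction that gives a consistent and asymptotically normal estimator. For isotropic noise, its variance is within a universal factor of the inverse Fisher information, whatever $r$ and $N\geq 2$ (Theorems \ref{th:const} and \ref{th:mle}).
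\item A long-time convergence theorem, at fixed small $\eps$, for a version of the online algorithm of \cite{CDJR}. It applies to fully observed ergodic signals and bounded model drifts that are affine in the parameter (Theorem \ref{th:online}).
\item A linear model with unobserved noise in which, as $\eps\to0$ and then $t\to\infty$, the maximizer tends to zero for every $N$ and every true parameter (Proposition \ref{prop:fail}).
\end{enumerate}
How small $\eps$ must be depends on $N$ and on the dimension. We do not treat other versions of the EnKBF, inflation, localization or time discretization.

The proofs view the ensemble as a fast-slow system and use the classical corrector method \cite{PV}. The fast system is degenerate, and its gain is singular at all times when $N\leq r$. The main step is to show that it is nevertheless exponentially stable. Extra terms in a homogenized likelihood were found in \cite{PPS}; see \cite{Reich} for related effects in ensemble Kalman parameter estimation. There the fast scale is in the data, whereas here the algorithm creates it. That sampling error erodes the spread of unobserved variables is well known in data assimilation \cite{HWS}, and item 5 is a limiting form of this effect. For particle filters, a counterpart of item 4 is given in \cite{TD}.

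Section \ref{sec:model} presents the model and analyzes the filter on its fast time scale. Section \ref{sec:nc} treats the normalizing constant, and Section \ref{sec:par} treats parameter estimation.

\section{Description of the Model and Algorithm}\label{sec:model}

\subsection{The Filtering Model}

Write $x=(x^o,x^h)\in\RR^r\times\RR^{r_1-r}$ for the observed and hidden parts of the state, and set $Cx=x^o$. The case $r_1=r$ is allowed. The signal and the observations are
\begin{equation}\label{model}
dX_t=f_\star(X_t)\,dt+R^{1/2}dW_t,\qquad dY_t=X^o_t\,dt+\eps\,dV_t .
\end{equation}
Here $X_0=x_0$ is deterministic, $W$ and $V$ are independent standard Brownian motions, and $R=\operatorname{diag}(R_o,R_h)$ with $R_o>0$ and $R_h\geq0$.

A model with general observation matrix $C$ and noise covariances $R_1$ and $\eps^2R_2$ takes this form when $CR_1C'$ and $R_2$ are invertible. One uses the coordinates $R_2^{-1/2}Cx$ and $v'x$, where $v$ runs through a basis of $\ker(CR_1)$. The filter below commutes with this change of variables.

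We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\|\cdot\|_p$ for the $\LL_p$-norm, and $[\cdot,\cdot]$ for covariation, summed over coordinates. The Jacobian of $f^o$ is $Df^o$, and $\partial_of^o$ is its $r\times r$ block of derivatives in $x^o$. Until Section \ref{sec:law} we assume:
\begin{description}
\item[(A1)] $f_\star$ is $C^3$, $X$ does not explode, and $\sup_t\|D^jf_\star(X_t)\|_p<\infty$ for $0\leq j\leq3$ and all $p$.
\end{description}
This holds if $f_\star\in C_b^3$, and also if $f_\star$ is a polynomial and $X$ has uniformly bounded moments.

\subsection{The Ensemble Kalman-Bucy Filter}

Let $N\geq2$ and $n=N-1$. The filter with drift $f$ starts from $\xi_0^i=x_0$ and evolves by
\begin{equation}\label{enkbf}
d\xi^i_t=f(\xi^i_t)\,dt+R^{1/2}d\overline W^i_t+\eps^{-2}\mathcal P_tC'\Big[dY_t-\tfrac12C(\xi^i_t+m_t)\,dt\Big],\qquad 1\leq i\leq N,
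\end{equation}
where $m_t=N^{-1}\sum_i\xi_t^i$ and $\mathcal P_t=n^{-1}\sum_i(\xi^i_t-m_t)(\xi^i_t-m_t)'$. The $\overline W^i$ are further independent Brownian motions, and the same ones are used for every $f$. The estimate of \cite{CDJR} is
\[
U_t(f)=\eps^{-2}\int_0^t\Big[\langle m^o_u,dY_u\rangle-\tfrac12|m^o_u|^2du\Big].
\]
Until Section \ref{sec:law}, $f$ lies in a fixed bounded subset of $C_b^3$. With the online algorithm in mind, we allow $f$ to be changed at integer times in an adapted way.

Set $\delta=\sqrt\eps$ and pass to the fast time $s=t/\eps$. In equations written in $s$, the processes $X$, $m$, $\xi^i$ are evaluated at $\eps s$, and the Brownian motions are rescaled to be standard. Let $\mathsf E$ be an $N\times n$ matrix whose columns are orthonormal and orthogonal to $(1,\dots,1)'$. Define
\[
\ZZ^f=\begin{pmatrix}Z^f\\H^f\end{pmatrix}=\frac{(\xi^1,\dots,\xi^N)\mathsf E}{\delta\sqrt n},\qquad q^f=Z^f(Z^f)',\qquad e^f=\frac{m^o-X^o}{\delta},
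\]
where $Z^f$ has $r$ rows. Then $\mathcal P=\eps\ZZ^f(\ZZ^f)'$. The processes $B=(\overline W^1,\dots,\overline W^N)\mathsf E$ and $\overline B=N^{-1/2}\sum_i\overline W^i$ are independent standard Brownian motions, and \eqref{enkbf} becomes
\begin{align}
d\ZZ^f&=-\tfrac12\ZZ^f(Z^f)'Z^fds+n^{-1/2}R^{1/2}dB+a\,ds,\label{Zf}\\
dm&=\eps\bar f\,ds+\delta\,\ZZ^f(Z^f)'(dV-e^fds)+\delta N^{-1/2}R^{1/2}d\overline B,\label{mf}\\
de^f&=q^f(dV-e^fds)+R_o^{1/2}(N^{-1/2}d\overline B^o-dW^o)+\delta\big(\bar f^o-f^o_\star(X)\big)ds.\label{ef}
\end{align}
Here $\bar f=N^{-1}\sum_if(\xi^i)$ and $a=\delta n^{-1/2}(f(\xi^1),\dots,f(\xi^N))\mathsf E$. Taylor's formula gives
\begin{equation}\label{taylor}
|a|\leq\Cc\min(\delta,\eps|\ZZ^f|),\qquad|a-\eps Df(m)\ZZ^f|\leq\Cc\delta^3|\ZZ^f|^2,\qquad|\bar f-f(m)|\leq\Cc\eps|\ZZ^f|^2.
\end{equation}

Removing the drifts gives a reference system, whose law involves neither $f$, $f_\star$ nor $\eps$:
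\begin{equation}\label{ref}
d\ZZ=-\tfrac12\ZZ Z'Z\,ds+n^{-1/2}R^{1/2}dB,\qquad de=q\,dI+R_o^{1/2}(N^{-1/2}d\overline B^o-dW^o).
\end{equation}
The blocks of $\ZZ$ are $Z$ and $H$, and we write
\[
q=ZZ',\qquad dI=dV-e\,ds,\qquad dJ=\ZZ Z'dI+N^{-1/2}R^{1/2}d\overline B .
\]
All auxiliary processes start from zero unless we say otherwise. Substituting $m^o=X^o+\delta e^f$ in the definition of $U_t(f)$ yields
\begin{equation}\label{Ufast}
U_t(f)=\int_0^{t/\eps}\Big[\langle e^f-e,dI\rangle-\tfrac12|e^f-e|^2ds\Big]+\text{a term that does not depend on }f.
\end{equation}

We write $x_s=\Oa(\eta_s)$ if $\|x_s\|_p\leq\Cc(p)\eta_s$ for every $p$, uniformly in time, in small $\eps$ and in $f$. An It\^o differential is $\Oa(\eta_s)$ if its drift and diffusion coefficients are. The constants $\Cc,\cc>0$ change from line to line. They may depend on $p$, $N$ and the model unless stated otherwise.

\subsection{Stability Result}

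The linearization of the drift of $Z$ is $-\Da_Z$, where $\Da_Zx=\tfrac12(xZ'Z+Zx'Z+ZZ'x)$. Since $\tr(Zx'Zx')\geq-|xZ'|^2$, we have
\begin{equation}\label{mono}
\langle x,\Da_Zx\rangle\geq\tfrac12|Z'x|^2.
\end{equation}
The drift of $|Z|^2$ is $\tr R_o-\tr q^2\leq\tr R_o-|Z|^4/r$. By It\^o's formula and Jensen's inequality, $v_s=\EE|Z_s|^{2p}$ satisfies $\partial_sv\leq\Cc-\cc v^{1+1/p}$. Hence, for any initial value,
\begin{equation}\label{down}
\sup_{s\geq0}\|Z_s\|_p\leq\Cc(1+|Z_0|),\qquad\sup_{s\geq1}\|Z_s\|_p\leq\Cc,
\end{equation}
with constants independent of $Z_0$ and $N$.

Let $\eta_0\in(0,1]$. An adapted family of linear operators $\Aa_s$ on a space of matrices is called \emph{admissible} if its operator norm is at most $3(1+|Z_s|^2)$ and, for some adapted $\widetilde Z$ with $|\widetilde Z-Z|\leq\eta_0$, one of the following holds for all $s$ and $x$:
\[
\text{(a)}\quad\langle x,\Aa_sx\rangle\geq\tfrac12|\widetilde Z_s'x|^2,\qquad\qquad\text{(b)}\quad\langle x,\Aa_sx\rangle\geq\tfrac12|x\widetilde Z_s'|^2 .
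\]
Examples are $\Da_Z$, $x\mapsto\widetilde Z\widetilde Z'x$, $x\mapsto\frac12x\widetilde Z'\widetilde Z$ and $x\mapsto\{q,x\}:=qx+xq$. These operators can be singular at all times. They still contract, because $Z$ moves diffusively and a differentiable path cannot remain in their kernel.

\begin{lem}\label{lem:stab}
One can choose $\eta_0$ so that the following holds for every $Z_0$ and every admissible $\Aa$.
\begin{enumerate}
\item[(i)] If $\partial_sx_s=-\Aa_sx_s$ for $s\geq u$, then $\EE_u|x_s|^p\leq\Cc\ee^{-\cc(s-u)}|x_u|^p$ for $p\geq2$. Here $\EE_u$ conditions on the past at time $u$, which determines $x_u$.
\item[(ii)] If $x_u=\Oa(\eta')$ and $dx=-\Aa x\,ds+\Oa(\eta+\eta'\ee^{-\cc(s-u)})$ for $s\geq u$, then $x_s=\Oa(\eta+\eta'\ee^{-\cc(s-u)})$.
\end{enumerate}
The constants are independent of $Z_0$ in (i), and the prefactors in (ii) grow at most polynomially in $|Z_0|$. In case (a) the lemma introduces no dependence on $N$.
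\end{lem}

\begin{proof}
(i) Take $u=0$ and $|x_0|=1$, and condition on the past. The norm $|x_s|$ is non-increasing. Let $s\in[1,1+\eta_0]$. By \eqref{down}, $\|x_s-x_1\|_4\leq\Cc\eta_0$, and the drift of $Z$ integrated over $[1,s]$ obeys the same bound. Thus in case (a)
\[
\big\|\widetilde Z_s'x_s-Z_1'x_1-n^{-1/2}(B^o_s-B^o_1)'R_o^{1/2}x_1\big\|_2\leq\Cc\eta_0 .
\]
The two subtracted terms are orthogonal in $\LL_2$, and the second has squared norm $(s-1)\EE|R_o^{1/2}x_1|^2$. Suppose that $\EE|x_1|^2\geq\frac12$. For $\eta_0$ small and $s\geq1+\eta_0/2$ we obtain $\|\widetilde Z_s'x_s\|_2\geq\cc\sqrt{\eta_0}$. Since $\partial_s|x_s|^2\leq-|\widetilde Z_s'x_s|^2$, it follows that $\EE|x_2|^2\leq1-\cc\eta_0^2$. If instead $\EE|x_1|^2<\frac12$, then $\EE|x_2|^2<\frac12$.

Case (b) is identical, except that the noise term has squared norm $(s-1)n^{-1}\tr(R_o)\EE|x_1|^2$. Iterating over intervals of length two gives (i) for $p=2$. Larger $p$ follow from $|x_s|\leq|x_u|$.

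(ii) Let $M$ be the martingale part of the forcing, and solve $dw=-w\,ds+dM$ with $w_u=0$. The Burkholder-Davis-Gundy inequality bounds $w$ as required. The difference $x-w$ solves an ordinary differential equation with operator $-\Aa$, forced by the original drift plus $w-\Aa w$. Now apply Duhamel's formula, (i), \eqref{down} and H\"older's inequality.
\end{proof}

\subsection{Averaging}

We add to \eqref{ref} its linear responses to a drift. For a constant matrix $F\in\RR^{r\times r_1}$, let
\begin{equation}\label{resp}
\begin{aligned}
dG&=(Id-qG)\,ds,\\
d\dot Z^F&=(F\ZZ-\Da_Z\dot Z^F)\,ds,\qquad Q^F=\dot Z^FZ'+Z(\dot Z^F)',\\
dy^F&=-qy^Fds+Q^FdI-GF\,dJ .
\end{aligned}
\end{equation}
The processes $\dot Z^F$ and $y^F$ are linear in $F$. Let $\zeta$ be the Markov process made of $Z$, $H$, $e$, $G$ and the pairs $(\dot Z^F,y^F)$ for $F$ in a basis, and let $\mathcal L$ be its generator. Denote by $\mathcal S$ the smooth functions whose derivatives of all orders have polynomial growth.

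\begin{lem}\label{lem:poisson}
The process $\zeta$ is $\Oa(1)$ and has a unique invariant law $\pi$, which has all moments. For $g\in\mathcal S$ we have $\EE g(\zeta_s)\to\pi(g)$, and $\mathcal L\chi=\pi(g)-g$ for some $\chi\in\mathcal S$. If $\psi=\Oa(1)$ and $d\psi=\Oa(\delta)$ on $[t_0/\eps,t_1/\eps]$, then
\begin{equation}\label{avg}
\eps\int_{t_0/\eps}^{t_1/\eps}\psi_s\big(g(\zeta_s)-\pi(g)\big)ds=\Oa\big(\delta(1+t_1-t_0)\big).
\end{equation}
\end{lem}

\begin{proof}
Start $\zeta$ from $z$. In the order listed, each component after $Z$ solves a linear equation with an admissible operator, forced by polynomials in the earlier components. By \eqref{down} and Lemma \ref{lem:stab}, $\sup_s\|\zeta_s\|_p$ is bounded by a polynomial in $|z|$.

The noise in the equation of $Z$ is additive, so $Z_s$ is smooth in $z$. By the triangular structure, $\zeta_s$ is then infinitely differentiable in $z$ in every $\LL_p$, and its derivatives solve the differentiated system. A derivative of a component obeys an equation with the same admissible operator, which is $\Da_Z$ for the component $Z$. Every term of the forcing contains a derivative of positive order that is of lower order or belongs to an earlier component. Induction and Lemma \ref{lem:stab}(ii) give
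\[
\|D_z^j\zeta_s\|_p\leq\Cc(1+|z|)^{\Cc}\ee^{-\cc s},\qquad j\geq1.
\]

The moment bound and the Krylov-Bogolyubov argument give an invariant law $\pi$ with all moments. By the last display, $\EE_zg(\zeta_s)-\pi(g)$ and each of its derivatives decay exponentially, with polynomial prefactors. Hence $\pi$ is unique, and $\chi(z)=\int_0^\infty(\EE_zg(\zeta_s)-\pi(g))ds$ belongs to $\mathcal S$. The process $\chi(\zeta_s)+\int_0^s(g(\zeta_u)-\pi(g))du$ is a martingale $M$, so $\mathcal L\chi=\pi(g)-g$ and $dM=\Oa(1)$.

Finally, the left side of \eqref{avg} equals $\eps\int\psi\,dM-\eps\int\psi\,d\chi(\zeta)$. The first term is $\Oa(\delta\sqrt{t_1-t_0})$. Integration by parts shows that the second is $\Oa(\delta(1+t_1-t_0))$.
\end{proof}

\subsection{Expansion of the Ensemble Mean}

Set
\[
\varphi=f^o(m)-f_\star^o(X),\qquad F_s=Df^o(m),\qquad F^\star_s=Df_\star^o(X).
\]
Let $d\bar y=-q\bar y\,ds+GF^\star R^{1/2}dW$. The process $\bar y$ is $\Oa(1)$ and does not depend on $f$.

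\begin{prop}\label{prop:mean}
Assume (A1) and let $\eps$ be small. The filter does not explode, and
\begin{equation}\label{first}
\ZZ^f-\ZZ=\Oa(\eps),\qquad e^f-e=\Oa(\delta).
\end{equation}
On any interval $[s_0,s_1]$ during which $f$ is not changed,
\begin{align}
d\varphi&=\delta\,F_s\,dJ-\delta F_s^\star R^{1/2}dW+\Oa(\eps),\label{dphi}\\
e^f_s-e_s&=\delta\,G_s\varphi_s+\eps\big(y_s^{F_s}+\bar y_s\big)+\Oa\big(\delta^3+\delta\ee^{-\cc(s-s_0)}\big).\label{second}
\end{align}
\end{prop}

\begin{proof}
The difference $\Delta=Z^f-Z$ solves $\partial_s\Delta=-\Aa\Delta+a^o$, where $\Aa=\int_0^1\Da_{Z+v\Delta}\,dv$. By \eqref{mono},
\[
\langle x,\Aa x\rangle\geq\tfrac12|(Z+\Delta/2)'x|^2+\tfrac1{24}|\Delta'x|^2 .
\]
Take $x=\Delta$ and use $|\Delta'\Delta|^2\geq|\Delta|^4/r$ and $|a|\leq\Cc\delta$. This gives the pathwise bound $|\Delta|\leq\Cc\delta^{1/3}$. The equations for $H^f$ and $m$ are then linear, with locally bounded coefficients, up to bounded terms. So there is no explosion.

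For small $\eps$, the operators $\Aa$, $x\mapsto\frac12x(Z^f)'Z^f$ and $x\mapsto q^fx$ are admissible. Lemma \ref{lem:stab} gives $\Delta=\Oa(\delta)$. Applied to
\[
\partial_s(H^f-H)=-\tfrac12(H^f-H)(Z^f)'Z^f-\tfrac12H\big((Z^f)'Z^f-Z'Z\big)+a^h,
\]
it gives $H^f-H=\Oa(\delta)$. Thus $\ZZ^f=\Oa(1)$, so $a=\Oa(\eps)$ by \eqref{taylor}. Repeating both steps gives $\ZZ^f-\ZZ=\Oa(\eps)$. Next, by \eqref{ef} and \eqref{taylor},
\begin{equation}\label{diff}
d(e^f-e)=-q^f(e^f-e)\,ds+(q^f-q)\,dI+\delta\varphi\,ds+\Oa(\delta^3),
\end{equation}
which completes \eqref{first}. Now \eqref{mf} reads $dm=\delta\,dJ+\Oa(\eps)$. It\^o's formula gives \eqref{dphi} and $dF_s=\Oa(\delta)$.

By \eqref{taylor} and \eqref{first}, $\partial_s\Delta=-\Da_Z\Delta+\eps F_s\ZZ+\Oa(\delta^3)$. The process $\eps\dot Z_s^{F_s}$ solves the same equation up to $\Oa(\delta^3)$, because $dF_s=\Oa(\delta)$. Their difference at $s_0$ is $\Oa(\eps)$. Lemma \ref{lem:stab} therefore yields
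\[
q^f_s-q_s=\eps Q_s^{F_s}+\Oa\big(\delta^3+\eps\ee^{-\cc(s-s_0)}\big).
\]
On the other hand, by \eqref{resp} and \eqref{dphi}, the process $w=\delta G\varphi+\eps(y^{F_s}+\bar y)$ satisfies
\[
dw=-qw\,ds+\eps Q^{F_s}dI+\delta\varphi\,ds+\Oa(\delta^3).
\]
Subtract this from \eqref{diff} and note that $(q^f-q)(e^f-e)=\Oa(\delta^3)$. As $e^f-e-w=\Oa(\delta)$ at $s_0$, Lemma \ref{lem:stab} gives \eqref{second}.
\end{proof}

\section{The Limit of the Normalizing Constant}\label{sec:nc}

\subsection{The Coefficients}

We use two symmetries of the reference system.
\begin{description}
\item[(S1)] Negating $(V,W,\overline B)$ negates $e$ and fixes $(\ZZ,G)$.
\item[(S2)] Negating $(B^h,\overline B^h)$ negates $H$ and $J^h$ and fixes $(Z,e,G)$. It negates $y^F$ when the first $r$ columns of $F$ vanish.
\end{description}
Let $K_s=\int_0^sG'dI$. By (S1), the drifts of $K$ and $J^h$ have mean zero under $\pi$. Lemma \ref{lem:poisson} provides vector-valued $\chi,\chi^h\in\mathcal S$, vanishing at $0$, such that
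\[
M^o=K+\chi(\zeta)\qquad\text{and}\qquad M^h=J^h+\chi^h(\zeta)
\]
are martingales with $\Oa(1)$ coefficients. Since $J^o=e+R_o^{1/2}W^o$, we also have $J_s=\Oa(1+\sqrt s)$. Put $M^{o,\eps}_t=\delta M^o_{t/\eps}$ and $M^{h,\eps}_t=\delta M^h_{t/\eps}$.

By \eqref{avg}, the brackets of $(W_t,M_t^{o,\eps},M_t^{h,\eps})$ converge to $t$ times the constant matrix $\lim_ss^{-1}\operatorname{Cov}(W_s,K_s,J^h_s)$. Define
\[
\Lambda=\pi(G'G),\qquad\Sigma=\lim_{s\to\infty}s^{-1}\EE[K_sK_s'] .
\]
Stationarity gives $\pi(qG)=Id$, so $\Lambda$ is positive definite.

Let $\Phi_{u,s}$ be the flow of $\partial_sx=-q_sx$. Then
\begin{equation}\label{duh}
G_s=\int_0^s\Phi_{u,s}\,du,\qquad e_s=\int_0^s\Phi_{u,s}\Big[q_u\,dV_u+R_o^{1/2}(N^{-1/2}d\overline B^o_u-dW^o_u)\Big],
\end{equation}
where the second integral is a Wiener integral given $B$. It follows that $s^{-1}\EE[K_s(W_s^o)']\to\Lambda R_o^{1/2}$, and $K$ is independent of $W^h$. By (S2), $J^h$ is uncorrelated with $(W,K)$. Moreover, $J^h$ is $R_h^{1/2}$ times a vector with identically distributed coordinates. These are uncorrelated, as one sees by negating a single row of $(B^h,\overline B^h)$. Hence
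\[
s^{-1}\EE[J^h_s(J^h_s)']\to\alpha R_h\qquad\text{for some }\alpha\geq1/N,
\]
where the lower bound is the contribution of $\overline B^h$.

For constant $F$, let $g^F(\zeta)$ be the drift coefficient of
\begin{equation}\label{gF}
\langle\chi(\zeta),F\,dJ\rangle+d[\chi(\zeta),FJ]+\langle y^F,dI\rangle .
\end{equation}
It belongs to $\mathcal S$ and is linear in $F$. Write $dK=dM^o-d\chi(\zeta)$, integrate by parts and use $J_s=\Oa(1+\sqrt s)$. This gives
\begin{equation}\label{Gamma}
\pi(g^F)=\lim_{s\to\infty}\frac1s\,\EE\int_0^s\langle G_uFJ_u+y^F_u,dI_u\rangle .
\end{equation}
By (S2), the limit depends only on the block $F_o$ formed by the first $r$ columns of $F$. We define $\Gamma\in\RR^{r\times r}$ by $\pi(g^F)=\tr(\Gamma F_o)$.

The quantities $\Lambda$, $\Sigma$, $\Gamma$ and $\alpha$ depend on $R_o$ and $N$ only. In particular, they do not depend on the drift or on the data.

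\subsection{$\LL_p$-Error}

\begin{theorem}\label{th:exp}
Assume (A1), let $N\geq2$, and let the drift of the filter range over a bounded subset of $C_b^3$. For all sufficiently small $\eps$ there is a process $U^0$, not depending on that drift, with the following property. If the drift equals $f$ on $[t_0,t_1]$, with $f$ known at time $t_0$, then
\begin{align}
U_{t_1}(f)-U_{t_0}(f)&=U^0_{t_1}-U^0_{t_0}+\int_{t_0}^{t_1}\Big[\langle\varphi_t,dM_t^{o,\eps}\rangle-\tfrac12\langle\varphi_t,\Lambda\varphi_t\rangle dt+\tr\big(\Gamma\partial_of^o(m_t)\big)dt\Big]+\mathcal R,\label{Uexp}\\
m^h_{t_1}-m^h_{t_0}&=\int_{t_0}^{t_1}\big[f^h(m_t)\,dt+dM_t^{h,\eps}\big]+\mathcal R^h,\label{hexp}
\end{align}
where $\varphi_t=f^o(m_t)-f_\star^o(X_t)$ and, for every $p$,
\[
\|\mathcal R\|_p+\|\mathcal R^h\|_p\leq\Cc(p)\sqrt\eps\,(1+t_1-t_0).
\]
The constant does not depend on $\eps$, $t_0$, $t_1$ or $f$. In addition, $m^o-X^o$ and $\xi^i-m$ are $\Oa(\sqrt\eps)$ uniformly in time.
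\end{theorem}

\begin{proof}
The last assertion follows from \eqref{first}. Below, integrals in $s$ run over $[t_0/\eps,t_1/\eps]$. The symbol $\simeq$ denotes equality up to $\Oa(\delta(1+t_1-t_0))$ and up to increments of processes that do not depend on $f$, which we collect in $U^0$. Inserting \eqref{second} into \eqref{Ufast} gives
\[
U_{t_1}(f)-U_{t_0}(f)\simeq\delta\int\langle\varphi,dK\rangle-\frac\eps2\int\langle\varphi,G'G\varphi\rangle ds+\eps\int\langle y^{F_s},dI\rangle .
\]
By \eqref{avg}, $G'G$ can be replaced by $\Lambda$. In the first term write $dK=dM^o-d\chi(\zeta)$ and integrate by parts. The boundary terms are $\Oa(\delta)$, so
\[
\delta\int\langle\varphi,dK\rangle\simeq\delta\int\langle\varphi,dM^o\rangle+\delta\int\big(\langle\chi(\zeta),d\varphi\rangle+d[\chi(\zeta),\varphi]\big).
\]
Substitute \eqref{dphi} in the last integral. The $\Oa(\eps)$ term is negligible, and the term in $F^\star$ does not depend on $f$. The term in $F_s$, together with $\eps\int\langle y^{F_s},dI\rangle$, is $\eps$ times the integral of \eqref{gF} evaluated at $F=F_s$. Its martingale part is $\Oa(\delta\sqrt{t_1-t_0})$. By \eqref{avg}, its drift part satisfies
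\[
\eps\int g^{F_s}(\zeta_s)\,ds\simeq\int_{t_0}^{t_1}\tr\big(\Gamma\partial_of^o(m_t)\big)dt .
\]
This proves \eqref{Uexp}.

For \eqref{hexp}, combine \eqref{mf} and \eqref{taylor} with Proposition \ref{prop:mean} to get
\[
dm^h=\eps f^h(m)\,ds+\delta\,dJ^h-\eps HZ'G\varphi\,ds+\Oa\big(\delta^3+\eps\ee^{-\cc(s-t_0/\eps)}\big).
\]
We have $\delta(J^h-M^h)=\Oa(\delta)$, and $\pi(HZ'G)=0$ by (S2). An application of \eqref{avg} ends the proof.
\end{proof}

\subsection{Convergence in Law}\label{sec:law}

On a finite horizon, neither (A1) nor boundedness is needed. Let $\Xi$ and $\widetilde W$ be Brownian motions, independent of each other and of $W$, with covariances $\Sigma-\Lambda R_o\Lambda$ and $Id$. Given $f$, define $\widetilde X=(X^o,\widetilde X^h)$ by
\begin{equation}\label{replica}
d\widetilde X^h_t=f^h(X_t^o,\widetilde X_t^h)\,dt+(\alpha R_h)^{1/2}d\widetilde W_t,\qquad\widetilde X_0^h=x_0^h,
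\end{equation}
and set
\begin{equation}\label{L}
L_T(f)=\int_0^T\Big[\big\langle f^o(\widetilde X_t),\Lambda\,dX^o_t+d\Xi_t\big\rangle-\tfrac12\big\langle f^o(\widetilde X_t),\Lambda f^o(\widetilde X_t)\big\rangle dt+\tr\big(\Gamma\partial_of^o(\widetilde X_t)\big)dt\Big].
\end{equation}

\begin{theorem}\label{th:limit}
Let $N\geq2$ and $T>0$. Let $f_\star,f_1,\dots,f_l$ be $C^3$, and suppose that $X$ and the solutions of \eqref{replica} for $f_1,\dots,f_l$ do not explode. As $\eps\to0$, the filters exist on $[0,T]$ with probability tending to one, and
\[
\big(U_T(f_j)-U_T(f_1)\big)_{j\leq l}\ \Longrightarrow\ \big(L_T(f_j)-L_T(f_1)\big)_{j\leq l}.
\]
Jointly, each ensemble mean converges in law in $C[0,T]$ to the corresponding $\widetilde X$.
\end{theorem}

\begin{proof}
Suppose first that all the drifts are in $C_b^3$. Let $\widetilde X^\eps$ solve \eqref{replica} with $M^{h,\eps}$ as its noise. The remainder in \eqref{hexp}, with $t_0=0$, is $\Oa(\delta)$ on $[0,T]$, and so are $m^o-X^o$ and $\xi^i-m$. In fast time their differentials are $\Oa(\delta)$. Their suprema over a unit interval of fast time are therefore $\Oa(\delta)$. There are $\lceil T/\eps\rceil$ such intervals, so their suprema over $[0,T]$ have $\LL_p$-norm at most $\Cc(p)\delta\eps^{-1/p}$. Gronwall's lemma gives
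\begin{equation}\label{sup}
\sup_{t\leq T}\max_i|\xi_t^i-\widetilde X_t^\eps|=\Oa(\eps^{1/4}).
\end{equation}
Hence $m$ can be replaced by $\widetilde X^\eps$ in \eqref{Uexp} at a cost $\Oa(\eps^{1/4})$.

Continuous martingales whose brackets converge in probability to $t$ times a constant matrix converge in law to the Brownian motion with that covariance \cite[Theorem 7.1.4]{EK}. Thus
\[
(W,M^{o,\eps},M^{h,\eps})\Longrightarrow\big(W,\ \Lambda R_o^{1/2}W^o+\Xi,\ (\alpha R_h)^{1/2}\widetilde W\big).
\]
The pair $(X,\widetilde X^\eps)$ is a continuous function of these paths. If continuous adapted integrands converge in law jointly with continuous martingales that are bounded in $\LL_2$, then the stochastic integrals converge jointly with them \cite[Theorem 2.2]{KP}. So we can pass to the limit in \eqref{Uexp}. Since $dX^o=f_\star^o(X)dt+R_o^{1/2}dW^o$, the limit of the integral is \eqref{L} up to a term that does not depend on $f$.

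In general, replace the drifts by $C_b^3$ functions that agree with them on the ball of radius $\rho+1$. The original and modified systems coincide while the signal and all the particles stay in this ball. By \eqref{sup}, the upper limit of the exit probability is at most the probability that $X$ or one of the $\widetilde X$ reaches radius $\rho$ by time $T$. This tends to zero as $\rho\to\infty$.
\end{proof}

\begin{rem}
If $R_h=0$, the exact log-likelihood of the path $X^o$ is \eqref{L} with $\Lambda=R_o^{-1}$, $\Xi=0$ and $\Gamma=0$. If $R_h\neq0$, the exact likelihood averages over hidden paths. The ensemble collapses instead onto the single path \eqref{replica}, whose noise is independent of the signal. This happens for every fixed $N$.
\end{rem}

\subsection{Dependence on the Ensemble Size and the Dimension}

Let $R_o=Id$; multiples of $Id$ reduce to this case by rescaling. The reference system is then equivariant under the orthogonal group of $\RR^r$, so
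\[
\Lambda=\lambda\,Id,\qquad\Sigma=\sigma^2Id,\qquad\Gamma=\gamma\,Id .
\]
In Section \ref{sec:par}, $\gamma/\lambda$ will measure the bias and $\sigma^2/\lambda^2$ the loss of efficiency.

\begin{theorem}\label{th:const}
Let $R_o=Id$.
\begin{enumerate}
\item[(i)] There is a universal constant $\Cc_0$ such that $1+1/N\leq\sigma^2/\lambda^2\leq\Cc_0$ for all $r\geq1$ and $N\geq2$.
\item[(ii)] For fixed $r$, as $N\to\infty$,
\[
\lambda=1+\frac{r+1}N+\Oa(N^{-3/2}),\qquad\gamma=\frac{3(r+1)}{8N}+\Oa(N^{-3/2}),\qquad\sigma^2=1+\Oa(N^{-1}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have
\[
dq=(Id-q^2)\,ds+n^{-1/2}\big(dB^oZ'+Z(dB^o)'\big),
\]
and hence, for symmetric $S$,
\begin{equation}\label{qq}
dq\,S\,dq=n^{-1}\big(\{q,S\}+\tr(Sq)Id+\tr(S)q\big)ds .
\end{equation}
Take $\zeta$ stationary on the whole time axis, and set $b_u=\int_u^\infty\Phi_{u,s}'G_s\,ds$. Duhamel's formula for $e$ and Fubini's theorem show that, up to terms bounded in $\LL_2$,
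\[
K_s=\int_0^s(G-qb)'dV-\int_0^sb'(N^{-1/2}d\overline B^o-dW^o).
\]
These are Wiener integrals given $B$. Computing the covariance with $W^o$ and the variance gives
\begin{equation}\label{sigma}
\EE b=\lambda\,Id,\qquad r\sigma^2=(1+1/N)\EE|b|^2+\EE|G-qb|^2 .
\end{equation}
The lower bound in (i) follows.

\emph{Upper bound in (i).} In this part all constants are universal. Put $\ell=(1+r/n)^{1/2}$. We show that $\lambda\geq\ell^2/2$ and $\sigma^2\leq\Cc\ell^4$.

Stationarity of $\tr q$, $\tr G$ and $|G|^2$ gives $\EE\tr q^2=r$, $\EE\tr(qG)=r$ and $\EE\tr(G'qG)=\EE\tr G$. By the Cauchy-Schwarz inequality, $r^2\leq\EE\tr q\ \EE\tr G$. As $q$ has rank at most $\min(r,n)$, we also have $(\EE\tr q)^2\leq r\min(r,n)$. Hence
\[
\lambda\geq(\EE\tr G/r)^2\geq\max(1,r/n)\geq\ell^2/2 .
\]

Next we find the decay rate of $\Phi$. Let $\partial_sx=-qx$ with $|x_0|=1$, and condition on the past at time zero. Set
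\[
\beta=1/(8\ell),\qquad S=(Id+\beta q)^{-1},\qquad\omega=1-\beta\tr(Sq)/n .
\]
The rank bound gives $0\leq\omega\leq1$. By \eqref{qq}, the drift of $x'Sx$ is
\[
x'\Big[-2qS+\beta q^2S^2-\beta\omega S^2+\frac{\beta^2}nS^2\big(\tr(S)q+2qS\big)\Big]x\leq-\beta\omega|x|^2+\beta^2\Big(2+\frac{r+2}n\Big)x'qx .
\]
Here we used $\beta qS\leq Id$ and $S^2\geq Id-2\beta q$. The last coefficient is less than $2$, so $|x|^2+x'Sx$ has drift at most $-\beta\omega|x|^2$. Therefore $\beta\,\EE\int_0^\infty\omega|x|^2ds\leq2$.

The function $v_s=\EE\tr q_s$ satisfies $\partial_sv\leq r-v^2/n$. Thus $v_s\leq\sqrt{rn}+n/s\leq2n\ell$ for $s\geq1$, and so $\EE(1-\omega_s)\leq1/4$. For $s\leq s_1:=1+64\ell$ we have $\omega_s|x_s|^2\geq|x_{s_1}|^2-(1-\omega_s)$. Integrating over $[1,s_1]$ gives $\EE|x_{s_1}|^2\leq1/2$. By iteration,
\[
\EE|\Phi_{u,s}|^2\leq2r\,\ee^{-\cc(s-u)/\ell}.
\]

Write $\|A\|_{(j)}=(\EE\tr[(A'A)^{j/2}])^{1/j}$ for $j\in\{2,4\}$. Since $\Phi_{u,s}$ is a contraction, $\|\Phi_{u,s}\|_{(j)}\leq\Cc r^{1/j}\ee^{-\cc(s-u)/\ell}$. For the same reason, $\|\Phi_{0,s}'\Phi_{u,s}\|_{(j)}$ is at most the smaller of the norms of its two factors. Integrating, with $G_s=\int_{-\infty}^s\Phi_{u,s}du$, we obtain
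\[
\EE|G|^2\leq\Cc r\ell^2,\qquad\|b\|_{(j)}\leq\Cc r^{1/j}\ell^2 .
\]

It remains to bound $\EE|qb|^2$. From $\partial_ub=qb-G$ and stationarity,
\[
\EE\tr(b'qb)=\EE\tr(b'G)\leq\Cc r\ell^3 .
\]
For $j\geq1$, stationarity of $\tr q^{j+1}$ and \eqref{qq} give
\[
\EE\tr q^{j+2}=\Big(1+\frac{r+j}n\Big)\EE\tr q^j+\frac1n\sum_{i=1}^{j-1}\EE\big[\tr q^i\,\tr q^{j-i}\big]\leq(\ell^2+2j)\,\EE\tr q^j,
\]
because $\tr q^i\,\tr q^{j-i}\leq n\tr q^j$ by the rank bound. With $k=\lceil\ell^2\rceil+1$ it follows that $\EE\tr q^{2k}\leq r(4\ell)^{2k}$. The inequality $q^2\leq8\ell q+(8\ell)^{2-k}q^k$ now yields
\[
\EE|qb|^2\leq\Cc r\ell^4+(8\ell)^{2-k}(\EE\tr q^{2k})^{1/2}\|b\|_{(4)}^2\leq\Cc r\ell^4(1+\ell^22^{-k})\leq\Cc r\ell^4 .
\]
By \eqref{sigma}, $\sigma^2\leq\Cc\ell^4$.

\emph{Proof of (ii).} We may take $r_1=r$. We first evaluate \eqref{Gamma} at $F=Id$, starting from zero. Write $Q=Q^{Id}$. Since $J=e+W$, we have $GJ+y^{Id}=w^1+w^2$, where
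\[
dw^1=(e-qw^1)\,ds+Q\,dI,\qquad w^2_s=\int_0^s\Phi_{u,s}W_u\,du .
\]
By \eqref{duh} and the identity $\partial_s(GG')=-\{q,GG'\}+G+G'$,
\[
\EE[\langle w^2_s,e_s\rangle\mid B]=-\int_0^s\tr(\Phi_{u,s}G_u'\Phi_{u,s}')\,du=-\tfrac12|G_s|^2 .
\]
Let $P=\EE[ee'\mid B]$ and $P^1=\EE[w^1e'+e(w^1)'\mid B]$. With $D=q-Id$, It\^o's formula gives
\begin{align*}
dD&=-(Id+q)D\,ds+n^{-1/2}(dB\,Z'+Z\,dB'),\\
d(Q-Id)&=-\{q,Q-Id\}\,ds+n^{-1/2}\big(dB\,(\dot Z^{Id})'+\dot Z^{Id}dB'\big),\\
\partial_s(G-Id)&=-q(G-Id)-D,\\
\partial_s(P-Id)&=-\{q,P-Id\}+D^2+N^{-1}Id,\\
\partial_s(P^1-Id)&=-\{q,P^1-Id\}+\{Q-Id,q-P\}.
\end{align*}
The matrices $P$ and $P^1$ can be appended to $\zeta$ without affecting Lemma \ref{lem:poisson}. Then \eqref{Gamma} becomes
\begin{equation}\label{gam}
2r\gamma=r\lambda-\pi(\tr P^1).
\end{equation}

We now work under $\pi$, with constants independent of $N$. Case (a) of Lemma \ref{lem:stab} shows in turn that $\dot Z^{Id}=\Oa(1)$, that $D$, $Q-Id$ and $G-Id$ are $\Oa(n^{-1/2})$, and that $P-Id$ and $P^1-Id$ are $\Oa(n^{-1})$. The martingale part of $D$ has bracket $2n^{-1}(r+1)\tr(q)\,ds$, and its covariation with $Q$ is $n^{-1}(r+1)\tr(Q)\,ds$.

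Put $\vartheta=r(r+1)/(2n)$. Each quantity below has mean drift zero under $\pi$. Taken in order, these equations give, up to $\Oa(n^{-3/2})$,
\begin{gather*}
\EE\tr D^2=\vartheta,\qquad\EE\tr D=-\frac\vartheta2,\qquad\EE\tr[D(G-Id)]=-\frac\vartheta3,\qquad\EE|G-Id|^2=\frac\vartheta3,\\
\EE\tr(G-Id)=\frac{5\vartheta}6,\qquad\EE\tr[D(Q-Id)]=\frac\vartheta2,\qquad\EE\tr(P^1-Id)=\frac\vartheta2 .
\end{gather*}
To the same accuracy, $r\lambda=r+2\vartheta$, and $r\gamma=3\vartheta/4$ by \eqref{gam}.

Finally, $b_0-Id=\int_0^\infty\Phi_{0,s}'(G_s-q_s)\,ds=\Oa(n^{-1/2})$. Hence $G-qb=\Oa(n^{-1/2})$, and \eqref{sigma} gives $\sigma^2=\lambda^2+\Oa(n^{-1})$.
\end{proof}

\section{Application to Static Parameter Estimation}\label{sec:par}

We consider families of the form
\[
f_\theta^o=f_0^o+\Psi\theta,\qquad f_\theta^h=f_0^h,\qquad\theta\in\Theta,
\]
where $\Theta\subset\RR^{d_\theta}$ is a compact box and $f_0$ and $\Psi$ are $C^3$. Let $\tau(x)$ be the vector with entries $\tr(\Gamma\partial_o\Psi_j(x))$, where $\Psi_j$ is the $j$th column of $\Psi$. Theorem \ref{th:exp} suggests the corrected estimate
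\begin{equation}\label{corr}
\check U_t(f)=U_t(f)-\int_0^t\tr\big(\Gamma\partial_of^o(m_u)\big)du .
\end{equation}

\subsection{Maximum Likelihood}

Let $\hat\theta_T^\eps$ and $\check\theta_T^\eps$ maximize $U_T(f_\theta)$ and $\check U_T(f_\theta)$ over the grid $\Theta\cap\eps\mathbb Z^{d_\theta}$. Let $\hat\theta_T$ maximize $L_T(f_\theta)$ over $\Theta$, and let $\check\theta_T$ do the same with the term in $\Gamma$ removed. For these families $\widetilde X$ does not depend on $\theta$.

\begin{theorem}\label{th:mle}
Let $N\geq2$ and $f_\star=f_{\theta_\star}$, with $\theta_\star$ interior to $\Theta$. Suppose that $X$ and $\widetilde X$ do not explode, and that $\int_0^T\Psi'\Psi(\widetilde X_t)dt$ is almost surely invertible for $T>0$.
\begin{enumerate}
\item[(i)] As $\eps\to0$, $\hat\theta_T^\eps\Rightarrow\hat\theta_T$ and $\check\theta_T^\eps\Rightarrow\check\theta_T$.
\item[(ii)] Suppose also that $R_h=0$, that the time averages of $(\Psi\otimes\Psi)(X_t)$ and $\tau(X_t)$ converge in probability to their integrals under a law $\mu$, and that $\Ja=\mu(\Psi'\Lambda\Psi)$ is invertible. Then, as $T\to\infty$,
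\[
\hat\theta_T\to\theta_\star+\Ja^{-1}\mu(\tau)\quad\text{in probability, provided this point lies in }\Theta,
\]
and
\[
\sqrt T(\check\theta_T-\theta_\star)\Longrightarrow\mathcal N\big(0,\Ja^{-1}\mu(\Psi'\Sigma\Psi)\Ja^{-1}\big).
\]
If $R_o=Id$, this covariance equals $(\sigma^2/\lambda^2)\,\mu(\Psi'\Psi)^{-1}\leq\Cc_0\,\mu(\Psi'\Psi)^{-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Localize as in the proof of Theorem \ref{th:limit}, cutting off $f_0$ and $\Psi$. The $\Oa(\eps^{1/4})$ bounds obtained there hold in every $\LL_p$, uniformly in $\theta$. The grid has $\Oa(\eps^{-d_\theta})$ points, so the largest error over the grid tends to zero in probability. Up to this error and a term free of $\theta$, each criterion is a quadratic polynomial in $\theta$. Its coefficients converge jointly in law, and the limiting polynomial is strictly concave. The maximizers therefore converge.

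(ii) Here $\widetilde X=X$. Let $M=\Lambda R_o^{1/2}W^o+\Xi$, a Brownian motion with covariance $\Sigma$. The unconstrained maximizer of \eqref{L} is
\[
\theta_\star+\Big(\int_0^T\Psi'\Lambda\Psi(X_t)\,dt\Big)^{-1}\int_0^T\big[\Psi(X_t)'dM_t+\tau(X_t)\,dt\big].
\]
For the corrected criterion the term in $\tau$ is absent. The claims follow from the martingale central limit theorem and Theorem \ref{th:const}.
\end{proof}

When $R_o=Id$, the matrix $\mu(\Psi'\Psi)$ is the Fisher information per unit time for noiseless observation of $X^o$. So in this limit two ensemble members attain the optimal variance up to a universal factor, in every dimension. For fixed $r$, the factor is $1+\Oa(1/N)$.

\begin{rem}
Let $r_1=r$ and $R=Id$, and suppose that $\mu$ has a smooth density that permits integration by parts. Up to constants, the long-run average of \eqref{L} is
\[
-\frac\lambda2\,\mu\big(|f-f_\star|^2\big)+\gamma\,\mu(\operatorname{div}f)=-\frac\lambda2\,\mu\Big(\Big|f-f_\star+\frac\gamma\lambda\nabla\log\mu\Big|^2\Big)+\text{const}.
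\]
This is the identity behind score matching \cite{Hyv}. The uncorrected method thus fits the drift $f_\star-(\gamma/\lambda)\nabla\log\mu$, and enlarging the parametric family does not remove the bias.
\end{rem}

\subsection{Online Estimation}

Let $r_1=r$. Fix $\theta_0\in\Theta$, $\nu\in(0,1]$ and step sizes $\kappa_t>0$ with $\kappa_t\to0$, $\sum_t\kappa_t=\infty$ and $\kappa_{t+1}/\kappa_t\to1$. For $t=1,2,\dots$ proceed as follows.
\begin{enumerate}
\item Draw $\Delta_t$ uniformly from $\{-1,1\}^{d_\theta}$, independently of everything else.
\item From the current ensemble, run the filter over $[t-1,t]$ with the parameters $\theta_{t-1}\pm\nu\Delta_t$. Call the resulting increments of the log-normalization constant $U^+_t$ and $U_t^-$.
\item Let $\theta_t$ be the projection onto $\Theta$ of $\theta_{t-1}+\kappa_t\Delta_t(U^+_t-U^-_t)/(2\nu)$.
\item Advance the ensemble over $[t-1,t]$ with the parameter $\theta_{t-1}$.
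\end{enumerate}
This is the simultaneous perturbation scheme \cite{Spall} of \cite[Section 4.1]{CDJR}, with the three runs sharing their Brownian motions. It differs from that scheme in three ways: the iterates are projected, $\nu$ is constant, and the last step uses $\theta_{t-1}$ in place of $\theta_t$, which keeps the ensemble adapted. We assume the following ergodicity.
\begin{description}
\item[(A2)] There is a law $\mu$ such that, for $g$ equal to $\Psi'\Lambda\Psi$, $\Psi'\Lambda(f_\star-f_0)$ or $\tau$,
\[
\lim_{k\to\infty}\ \sup_{t\geq0}\ \EE\Big|\frac1k\int_t^{t+k}g(X_u)\,du-\mu(g)\Big|=0 .
\]
The matrix $\Ja=\mu(\Psi'\Lambda\Psi)$ is invertible.
\end{description}

\begin{theorem}\label{th:online}
Let $r_1=r$, $N\geq2$ and $f_0,\Psi\in C_b^3$. Assume (A1) and (A2), and suppose that
\[
\theta_\infty=\Ja^{-1}\mu\big(\Psi'\Lambda(f_\star-f_0)+\tau\big)\in\Theta .
\]
Then for all sufficiently small $\eps$,
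\[
\limsup_{t\to\infty}\EE|\theta_t-\theta_\infty|^2\leq\Cc\eps/\nu^2,
\]
where $\Cc$ does not depend on $\eps$, $\nu$, $\theta_0$ or the step sizes. If the algorithm uses \eqref{corr}, the same statement holds with $\tau$ deleted from $\theta_\infty$. In that case $\theta_\infty=\theta_\star$ whenever $f_\star=f_{\theta_\star}$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{th:exp} on $[t-1,t]$ to both perturbed runs, and replace $m$ by $X$ at a cost $\Oa(\delta)$. The process $U^0$ cancels. What remains is quadratic in the parameter, so its central difference is exact:
\[
\frac{U_t^+-U_t^-}{2\nu}=\Big\langle\Delta_t,\ \int_{t-1}^t\Psi(X_u)'dM_u^{o,\eps}+\mathsf b_t-\Ja_t\theta_{t-1}\Big\rangle+\Oa(\delta/\nu).
\]
Here $\Ja_t$ and $\mathsf b_t$ are the integrals over $[t-1,t]$ of $\Psi'\Lambda\Psi(X_u)$ and $(\Psi'\Lambda(f_\star-f_0)+\tau)(X_u)$.

The vector $\Delta_t$ is independent of $(\theta_{t-1},X,M^{o,\eps})$ and has covariance $Id$. The stochastic integral is centered given the past, and projection does not increase the distance to $\theta_\infty$. Hence $v_t=\EE|\theta_t-\theta_\infty|^2$ satisfies
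\[
v_t\leq v_{t-1}+2\kappa_t\EE\langle\theta_{t-1}-\theta_\infty,\mathsf b_t-\Ja_t\theta_{t-1}\rangle+\Cc\kappa_t\frac\delta\nu\sqrt{v_{t-1}}+\Cc\frac{\kappa_t^2}{\nu^2}.
\]
Fix $k$ and sum over $t+1,\dots,t+k$. Within this block, as $t\to\infty$, the iterates move by $o(1)$ in $\LL_2$ and the step sizes are $\kappa_t(1+o(1))$. Let $\lambda_0>0$ be the least eigenvalue of $\Ja$. By (A2), the compactness of $\Theta$ and Young's inequality,
\[
v_{t+k}\leq(1-\lambda_0k\kappa_t)v_t+k\kappa_t\big(\Cc\eps/\nu^2+\omega_k+o(1)\big),
\]
where $\omega_k\to0$ as $k\to\infty$. The step sizes have infinite sum along each residue class modulo $k$. Therefore $\limsup_tv_t\leq(\Cc\eps/\nu^2+\omega_k)/\lambda_0$, and we let $k\to\infty$.

The correction \eqref{corr} removes the term in $\Gamma$ from \eqref{Uexp}, so it removes $\tau$ from $\mathsf b_t$. The rest of the argument is unchanged.
\end{proof}

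\subsection{Examples}

\subsubsection{Linear Gaussian Model}

Take $r=1$, $r_1=2$ and
\[
dX^o_t=(-X_t^o+\theta X^h_t)\,dt+dW^o_t,\qquad dX^h_t=-X^h_t\,dt+dW^h_t .
\]
The stationary variance of $X^o$ is $\frac12+\theta^2/4$, so the data identify $|\theta|$. The ensemble estimate loses this information.

\begin{prop}\label{prop:fail}
Let $0\in\Theta$, and let $\theta_\star$ be interior to $\Theta$. For every $N\geq2$ and $\eta>0$,
\[
\lim_{T\to\infty}\ \limsup_{\eps\to0}\ \mathbb P\big(|\hat\theta_T^\eps|\geq\eta\big)=0 .
\]
\end{prop}

\begin{proof}
Here $\tau=0$, and $\widetilde X^h$ is an Ornstein-Uhlenbeck process with stationary variance $\alpha/2>0$, independent of $(X,\Xi)$. By \eqref{L}, $\hat\theta_T$ is the projection onto $\Theta$ of
\[
\Big(\int_0^T(\widetilde X_t^h)^2dt\Big)^{-1}\int_0^T\widetilde X_t^h\big(\theta_\star X_t^h\,dt+dW_t^o+\lambda^{-1}d\Xi_t\big).
\]
The first integral is asymptotic to $\alpha T/2$. The second is $o(T)$, by independence and ergodicity. Thus $\hat\theta_T\to0$, and Theorem \ref{th:mle}(i) gives the claim.
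\end{proof}

\subsubsection{A Gradient Model}

Let $r_1=r$, $R=Id$ and $f_\theta=-\theta\nabla\mathcal V$, with $\mathcal V(x)=(1+|x|^2)^{1/2}$ and $\theta_\star>0$. The signal is geometrically ergodic, with $\mu\propto\ee^{-2\theta_\star\mathcal V}$, and Theorems \ref{th:mle} and \ref{th:online} both apply when $\Theta$ is large enough. Integration by parts gives $\mu(\operatorname{div}\nabla\mathcal V)=2\theta_\star\mu(|\nabla\mathcal V|^2)$. The uncorrected batch and online estimators therefore share the target
\[
\Big(1-\frac{2\gamma}\lambda\Big)\theta_\star=\Big(1-\frac{3(r+1)}{4N}+\Oa(N^{-3/2})\Big)\theta_\star .
\]

\subsubsection{Lorenz 63 and Lorenz 96 Models}

With non-degenerate additive noise both models are ergodic with all moments, by the Lyapunov argument of \cite{MSH}. Under full observation Theorem \ref{th:mle} applies to them directly. Theorem \ref{th:online} allows the data to come from these models, but requires the drift in the filter to be cut off outside a ball.

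For Lorenz 63, parametrized as in \cite{CDJR}, $\Psi(x)=\operatorname{diag}(x_2-x_1,\,x_1,\,-x_3)$. If $R=Id$, then $\tau=-\gamma(1,0,1)'$, and the asymptotic bias is
\[
-\frac\gamma\lambda\Big(\frac1{\mu((x_2-x_1)^2)},\ 0,\ \frac1{\mu(x_3^2)}\Big)' .
\]
At $N=100$, the leading term of $\gamma/\lambda$ is $0.015$.

For the forcing parameter of Lorenz 96, $\Psi=(1,\dots,1)'$ is constant, so $\tau=0$ for every $R_o$. The uncorrected estimator is then consistent, as $\eps\to0$ and then $T\to\infty$, for every $N\geq2$ and any number of sites $r$. If $R=Id$, its asymptotic variance is at most $\Cc_0/(rT)$. The experiments of \cite{CDJR} use a fixed noise level and so lie outside these limits, but their success agrees with the small or vanishing bias found here.

\end{document}
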